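# Minimax Regret of Online Influence Maximization under Linear Threshold Model with Truncated Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In online influence maximization (OIM), a learner repeatedly seeds $K$ of the $n$ nodes of a network whose $m$ edge weights are unknown. Li, Kong, Tang, Li and Chen (2020) showed that under the linear threshold (LT) model, the first step of each cascade is enough for regret $O((mn)^{4/3}T^{2/3})$ over $T$ rounds. We determine how far this can be improved. Suppose the learner sees the first $h$ steps, for a fixed $h$. On directed acyclic graphs with $2\le K\le\sqrt n$ and $T\ge n^{10}$, we prove that the minimax regret is
$$\tilde\Theta\Big(n^{5/3}\,K^{-\frac23+\frac1{12h-6}}\,T^{2/3}\Big).$$
Further steps leave the exponents of $n$ and $T$ unchanged, but each one changes the exponent of $K$, which runs through $-1/2,\,-11/18,\,-19/30,\dots$. The lower bound hides a small loss of influence along a chain with inverse-square weights. The matching algorithm seeds blocks of nodes with sparse random holes. Finally, we show that the worst-case regret of the algorithm of Li et al. over all graphs is $\tilde\Theta(n^{5/3}T^{2/3})$ after retuning. It is therefore optimal for a fixed budget, and polynomially suboptimal in the budget.

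## 1 Introduction

A company that promotes a product on a social network gives it to a few users and hopes that their adoption spreads. Choosing these seed users is the influence maximization problem of Kempe et al. [2], usually studied under the independent cascade (IC) or the linear threshold (LT) model. When the edge weights must be learned from repeated campaigns, it becomes online influence maximization (OIM).

Most OIM algorithms follow each cascade to its end. Li et al. [1], who formulated OIM under LT with node-level feedback, noticed that much less is needed. Their explore-then-commit algorithm OIM-ETC seeds one node at a time and records only which nodes react in the first step. Its regret is $O((mn)^{4/3}T^{2/3})$. On connected graphs the factor $(mn)^{4/3}$ ranges from order $n^{8/3}$ to order $n^4$. This leaves open whether $T^{2/3}$ is necessary, what the right dependence on the network is, and what can be gained by exploring with many seeds or by watching a few more steps.

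In this paper, we study the feedback that reveals the first $h$ steps of a cascade. We first prove a lower bound for all algorithms (Theorem 1). We then give an algorithm, LT-HoleETC, that matches it on directed acyclic graphs (DAGs) in $n$, $K$ and $T$ (Theorem 2). Finally, we find the worst-case regret of OIM-ETC on general graphs (Theorem 3). Table 1 lists the rates. All results concern unscaled regret and place no limit on computation.

| | Factor multiplying $T^{2/3}$ |
|---|---|
| OIM-ETC, bound in [1] | $O((mn)^{4/3})$ |
| OIM-ETC, best tuning, all graphs | $\tilde\Theta(n^{5/3})$ |
| Minimax on DAGs, one step | $\tilde\Theta(n^{5/3}K^{-1/2})$ |
| Minimax on DAGs, two steps | $\tilde\Theta(n^{5/3}K^{-11/18})$ |
| Minimax on DAGs, $h$ steps | $\tilde\Theta(n^{5/3}K^{-2/3+1/(12h-6)})$ |

*Table 1: Regret for fixed $h$, $2\le K\le\sqrt n$ and $T\ge n^{10}$.*

**Related Work.** With complete cascades, regret of order $\sqrt T$ has been studied under IC with edge-level feedback [3, 4] and node-level feedback [5, 6], and under LT in the first part of [1]. Those algorithms use the late steps of a cascade, which our learner does not see.

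Several works use only local observations. Carpentier and Valko [7] maximize local influence, so their reward is observed. Olkhovskaya et al. [8] infer global influence from degrees in particular random graph models. Zhang et al. [9] learn IC and LT weights from the first step of passively sampled cascades. Sadeh et al. [10] bound the number of complete simulations needed for influence maximization. Like them, we use a variance bound for the spread in place of a Lipschitz bound. We know of no earlier regret lower bound for LT with truncated feedback, and of no earlier improvement of the bound for OIM-ETC.

The exponent $2/3$ is familiar from partial monitoring [11, 12], where it arises when informative actions are suboptimal. We use the standard two-point argument for such games [13]. Our algorithm also borrows two classical statistical devices: correcting a pilot estimate, and using an affine plane as a block design. The new parts are the hard instance, the bound on what $K$ seeds can reveal about it, and the design that attains this bound.

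## 2 Setting

The network is a known directed graph $G=(V,E)$ with $n$ nodes and $m$ edges. Its longest simple path has $D$ edges. Write $w(u,v)\ge0$ for the weight of $u\to v$, which is zero off $E$. Put $w_v=(w(u,v))_u$, $w(U,v)=\sum_{u\in U}w(u,v)$ and $W_v=w(V,v)$. The weights are *valid* if every $W_v\le1$.

Under LT, each node $v$ draws an independent threshold uniformly from $[0,1]$. Starting from the seed set $S_0=S$, node $v$ joins $S_{\tau+1}\supseteq S_\tau$ once $w(S_\tau,v)$ reaches its threshold.

We work with the live-edge form of this process [2, Claim 2.6 and its proof]. Each $v$ independently picks $u$ as its *parent* with probability $w(u,v)$, and picks no parent with probability $1-W_v$. The *walk* from $z$ starts at $z$ and follows parents until there is none or the parent has already been visited. Then $S_\tau$ is the set of nodes whose walk meets $S$ within $\tau$ steps. Let $p_z(v)$ be the probability that the walk from $z$ visits $v$.

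The spread $r(S,w)=\mathbb E|S_D|$ is monotone and submodular in $S$ [2]. It equals $\sum_z r_z(S,w)$, where
$$r_z(S,w)=\sum_{z=v_0,\dots,v_j}\ \prod_{i<j}w(v_{i+1},v_i).\tag{1}$$
The sum is over sequences of distinct nodes in which only the last node lies in $S$. Estimated weights need not be valid, and for them we take the polynomial (1) as the definition of $r$. Let $\mathrm{Opt}_w=\max_{|S|\le K}r(S,w)$.

In round $t$ the learner picks a set $S^{(t)}$ of at most $K$ seeds, and a fresh cascade runs under the unknown valid weights $w$. Under **$h$-step feedback** the learner sees $S_0,\dots,S_h$ and nothing else. In particular, it is not told the final size of the cascade. OIM-ETC uses 1-step feedback. The regret is
$$R(T)=T\cdot\mathrm{Opt}_w-\mathbb E\sum_{t=1}^T r(S^{(t)},w).$$

Throughout, $\gamma=1/(4h-2)$. The notation $\tilde O$ hides absolute constants and fixed powers of $\log T$, and "w.h.p." means with probability $1-O(1/T)$.

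## 3 The Lower Bound

This section builds a DAG on which the best seed set depends on one hidden number. Let $K\ge2$ and
$$\Lambda=\lceil6\ln n\rceil,\quad L=\lfloor n/22\rfloor,\quad M=\lfloor L/K\rfloor,\quad a_j=2h(j+4h\Lambda),\quad Q=2a_K+2.$$
Assume $Q\le L$, which implies $M\ge4$. Let $J\in\{1,\dots,Q\}$ be random with $\mathbb P(J\ge t)=1/t$ for $t\le Q$. Thus $\mathbb P(J=t)=1/(t(t+1))$ for $t<Q$, and $\mathbb EJ\le\Lambda$.

A star of size $s$ is a center with edges to $s-1$ leaves. Edges have weight 1 unless stated otherwise. The graph has four parts.

- The *root* $o$ is the center of a star of size $2M$. A separate path of $h$ edges leads from $o$ to a node $x_0$.
- The *chain* consists of $x_1,\dots,x_{2L}$. Node $x_i$ picks the parent $x_{\max(i-J,0)}$, except that for $i>L$ it *leaks*, meaning that it picks no parent, with probability $\lambda$.
- The *hub* $x_{2L}$ is the center of a star of size $16L$.
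- There are $K-1$ *decoys*, each the center of its own star of size $M$.

These parts use at most $21L$ nodes, and the remaining nodes are isolated.

Let $b(\lambda)$ be the probability that the walk from the hub fails to reach $o$. For $0<\Delta\le M/8$, define $\lambda_\pm$ by
$$16L\,b(\lambda_\pm)=M\pm\Delta,$$
and let $w^\pm$ be the resulting weights. Replacing a decoy by the hub gains $\Delta$ under $w^+$ and loses $\Delta$ under $w^-$. Call $S$ *wrong* if it omits the hub under $w^+$, or contains the hub under $w^-$.

A *probe* is a seed on the path or in the chain, other than the root and the hub. Let $j(S)$ be the number of probes in $S$.

### 3.1 Regret Analysis

The first lemma gives the price of a probe. The second bounds what probes reveal.

**Lemma 1.** Under either $w=w^\pm$, every $S$ with $|S|\le K$ satisfies
$$\mathrm{Opt}_w-r(S,w)\ge\Delta\cdot\mathbf 1\{S\text{ is wrong}\}+\tfrac M8\,j(S)+M(K-|S|).$$

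**Lemma 2.** Let $P_S^\pm$ be the law of $(S_0,\dots,S_h)$ under $w^\pm$. For $|S|\le K$,
$$\mathrm{KL}(P_S^-\,\|\,P_S^+)\le3600\,(h\Lambda)^5\,j(S)^{2-\gamma}\,\Delta^2/L^4.$$

The following heuristic explains the exponent $2-\gamma$. Seed $K$ consecutive chain nodes, but leave every $d$-th one unseeded as a *hole*. Each hole gives a reading of $\lambda$ whose variance is roughly the weight of its inactive in-neighbors. Nodes outside the window already contribute $1/K$ to this weight. A hole is still inactive at time $h-1$ with probability about $d^{-2(h-1)}$. Such holes are therefore $d^{2h-1}$ apart and typically contribute $d^{-(4h-2)}$. The two contributions balance at $d=K^\gamma$, which gives $K^{1-\gamma}$ readings of variance $1/K$. Lemma 2 says that no arrangement of seeds does much better.

**Theorem 1.** There is an absolute constant $c>0$ such that the following holds whenever $K\ge2$, $h\ge1$ and $h(K+h\ln n)\le cn$. There is a DAG with $n$ nodes and $O(nh(K+h\ln n))$ edges on which, for every $T\ge n^2K^{3/2}$, every algorithm with $h$-step feedback has
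$$R(T)\ge c\,(h\ln n)^{-5/3}\;n^{5/3}K^{-(2-\gamma)/3}\,T^{2/3}$$
for some valid weights.

The proofs are in Appendix A.

## 4 LT-HoleETC Algorithm

In this section, we show that holes achieve this rate on every DAG. The algorithm first runs the exploration of OIM-ETC. It seeds each single node $u$ for $k$ rounds and lets $\tilde w(u,v)$ be the frequency with which the out-neighbor $v$ lies in $S_1$. This estimate turns out to be accurate enough in every respect except for the totals $\tilde W_v$. A second phase finds better totals $\hat W_v$, and the algorithm commits to
$$\hat S\in\arg\max_{|S|\le K}r(S,\hat w),\qquad\text{where }\hat w_v=(1+\hat W_v-\tilde W_v)\,\tilde w_v.\tag{2}$$
The second phase is designed from the valid *pilot* weights $\bar w_v=\tilde w_v/\max(1,\tilde W_v)$.

**Blocks and lines.** Number the nodes so that $u<v$ for every edge $u\to v$. Fix a prime $q\in[K/2,K]$. Cut the order into *blocks* of $q$ nodes, and group the blocks into *planes* of $q$ blocks. The last plane is filled with fewer than $q^2$ placeholders, which are ignored when seeding. Identify each plane with $\mathbb F_q^2$ so that its blocks are the vertical lines. The word *line* will mean a non-vertical line. Let $B_v$ be the block of $v$.

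**Classes.** Let $\epsilon_v$ be the least number in $\{1,\frac12,\frac14,\dots\}$ that is at least $\max\{1/K,\,1-\bar w(B_v,v)\}$. The *type* of $v$ is the pair $(\epsilon_v,\lfloor\log_2r(\{v\},\bar w)\rfloor)$.

Among the in-neighbors of $v$ that have the same type as $v$, let $N_v(j)$ be the $\lfloor j\rfloor$ heaviest under $\bar w$, or all of them if there are fewer. Let $t_v(j)$ be the total $\bar w$-weight of the other in-neighbors of that type. Let $s_v$ be the least number in $\{1,2,4,\dots\}$ with
$$j\,t_v(j)\le s_v\quad\text{for all }j\in\{1,2,4,\dots,1/\epsilon_v\}.$$
Note that $s_v\le1/\epsilon_v\le K$. A *class* consists of all nodes with a given type and a given value of $s_v$. There are $O(\log^3n)$ classes.

**Hole rounds.** Put $d=K^\gamma$. A hole round for a block $B$ and a class $C$ with value $s$ marks each node of $B\cap C$ independently with probability $\rho=1/(8sd)$. A marked node $v$ is a *hole* if no node of $N_v(sd)$ is marked. The seed set is $B$ minus the holes. The round is *clean* for $v$ if $v$ is a hole and $\bar w(B\setminus S_{h-1},v)\le73\epsilon_v$.

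**Estimator.** Let $Y_v$ be the fraction of $v$'s clean rounds in which $v\in S_h$. For an in-neighbor $u\in B_v$, let $\alpha_{uv}$ be the fraction of those rounds in which $u\notin S_{h-1}$. For a line or block $A$ not containing $v$, let $Y_v(A)$ be the frequency of $v\in S_1$ when $A$ is seeded in step 2 below. Define
$$\hat W_v=Y_v+\sum_{B\ne B_v}Y_v(B)+\sum_u\frac{\alpha_{uv}}q\Big(\sum_{\text{lines }A\ni u}Y_v(A)-{\sum_{B\ne B_v}}'\,Y_v(B)\Big),\tag{3}$$
where the primed sum is over blocks in the plane of $v$. The last two terms of (3) restore the weight of the in-neighbors that were inactive in the clean rounds. If $v$ has no clean round, put $\hat W_v=\tilde W_v$.

> **Algorithm 1: LT-HoleETC** (input: DAG $G$, budget $K$, window $h$, integer $k$)
> 1. Seed each single node for $k$ rounds. Compute $\tilde w$, $\bar w$ and the classes.
> 2. Seed each line for $k$ rounds and each block for $qk$ rounds.
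> 3. For each block and each class, play $qk$ hole rounds.
> 4. Compute $\hat S$ from (3) and (2), and play it in all remaining rounds.

### 4.1 Regret Analysis

We take $T\ge n^{10}$ and, for a parameter $\Gamma\ge1$,
$$k=\lceil\Gamma^{1/3}(T/n)^{2/3}\rceil.\tag{4}$$
For a seed set $S$, let $g_v(S)$ be the expected number of nodes whose walk visits $v$ strictly before meeting $S$, counting walks that never meet $S$. Let $\mu_v(S)=r(S\cup\{v\},w)-r(S,w)$. Let $\mathcal S$ be the family of feasible sets with $r(S,w)\ge\mathrm{Opt}_w-n/K$.

The next lemma reduces the problem to estimating the totals.

**Lemma 3.** On any graph, let $\hat W_v$ be any estimates whose errors $\xi_v=\hat W_v-W_v$ satisfy $\max_v|\xi_v|=\tilde O(\sqrt{n/k})$ w.h.p. Then w.h.p. the set $\hat S$ in (2) satisfies
$$\mathrm{Opt}_w-r(\hat S,w)\le\tilde O\Big(\frac n{\sqrt k}\Big)+2\max_{S\in\mathcal S}\Big|\sum_vg_v(S)\xi_v\Big|+2\max_{S\in\mathcal S}\Big|\sum_v\mu_v(S)\xi_v\Big|.$$

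Two further lemmas control these errors. The first shows that clean rounds are frequent, which makes the variance of $\xi_v$ at most of order $\epsilon_vs_vd/(Kk)$. The second shows that walks cannot concentrate on nodes where this variance is large.

**Lemma 4.** Suppose $\|\bar w_u-w_u\|_1\le1/K$ for all $u$. Then a hole round for the block and class of $v$ is clean for $v$ with probability at least $1/(16s_vd)$.

**Lemma 5.** Let $\bar p_z$ denote $p_z$ under $\bar w$. For every $z$,
$$\sum_v\bar p_z(v)^2\,\epsilon_vs_v=O\big((n/K+\log n)\log K\big).$$

**Theorem 2.** Let $G$ be a DAG, $h\ge1$, $2\le K\le\sqrt n$ and $T\ge n^{10}$. With $\Gamma=n/K^{2-\gamma}$ in (4), LT-HoleETC has
$$R(T)=\tilde O\big(n^{5/3}K^{-(2-\gamma)/3}\,T^{2/3}\big)$$
for all valid weights.

Theorems 1 and 2 match up to logarithmic factors whenever $h$ is at most polylogarithmic in $n$. The proofs are in Appendix B.

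## 5 Revisiting the Explore-then-Commit Algorithm

OIM-ETC is the case $\hat W_v=\tilde W_v$ of (2), with no second phase. We run it with an exact maximizer of the polynomial (1).

**Theorem 3.**

(a) On any graph, for $1\le K\le n$ and $T\ge n^{10}$, OIM-ETC with $\Gamma=D+1$ in (4) has
$$R(T)=\tilde O\big(n^{4/3}(D+1)^{1/3}T^{2/3}\big).$$

(b) On the DAG of Theorem 1 with $h=1$, for $T\ge n^2K^3$ and any choice of $k$, OIM-ETC has $R(T)=\Omega\big((n/\ln n)^{5/3}T^{2/3}\big)$ for some valid weights.

Since $D<n$, Theorems 1 and 3(a) show that for fixed $K\ge2$ and $h$, the minimax regret over all graphs is $\tilde\Theta(n^{5/3}T^{2/3})$. Graphs with $O(n\log n)$ edges already attain it. For larger budgets, Theorems 2 and 3(b) show that exploring with single seeds loses a factor of about $\sqrt K$ under the same feedback. The proof and further discussions are in Appendix C.

## 6 Conclusion

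We have determined the long-horizon minimax regret of OIM under LT with truncated feedback, on DAGs for budgets from 2 to $\sqrt n$ and on all graphs for fixed budgets. The factor $T^{2/3}$ in the bound of Li et al. is necessary, and their factor $(mn)^{4/3}$ can be replaced by $n^{5/3}$. The gain from a larger budget depends on the exact number of observed steps.

Several cases remain open. Theorem 2 uses a topological order, and we do not know whether cycles change the exponent of $K$. We have not determined the rate for $K>\sqrt n$ or for $h$ polynomial in $n$. The condition $T\ge n^{10}$ comes from a Taylor remainder and has not been optimized. For comparison, the bound of [1] falls below the trivial bound $nT$ only when $T$ is of order $m^4n$, which is $n^9$ on dense graphs.

## A Analysis of the Lower Bound

We first locate $\lambda_\pm$. Let $J_1,J_2,\dots$ be independent copies of $J$, and let $\nu=\min\{t:J_1+\dots+J_t\ge L\}$. Then $b(\lambda)=1-\mathbb E(1-\lambda)^\nu$. So $b$ is continuous and increasing, with $\lambda\le b(\lambda)\le L\lambda$.

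Markov's inequality gives $\mathbb P(\nu\le L/(2\Lambda))\le1/2$. Hence, whenever $b(\lambda)\le1/4$,
$$b'(\lambda)=\mathbb E\big[\nu(1-\lambda)^{\nu-1}\big]\ge\frac L{2\Lambda}\Big(1-b(\lambda)-\frac12\Big)\ge\frac L{8\Lambda}.$$
Since $(M+\Delta)/(16L)\le1/4$, the numbers $\lambda_\pm$ exist and satisfy
$$n^{-2}\le\lambda_+\le1/4,\qquad0<\lambda_+-\lambda_-\le\Lambda\Delta/L^2.\tag{5}$$

### A.1 Proof of Lemma 1

Let $u_t$ be the probability that some partial sum of the $J_i$ equals $t$. Condition on $J_1$ and use induction. For $1\le t<Q$ this gives
$$u_t\le\mathbb P(J=t)+\tfrac12\mathbb P(J<t)\le\tfrac12,$$
and likewise $u_Q\le\frac12+\frac1{2Q}$. Later terms are averages of earlier terms with positive index. So $u_t\le5/8$ for all $t\ge1$.

Consider marginal gains over the seed set $\{o\}$. A decoy gains $M$, and the hub gains $M\pm\Delta$. For $1\le i<2L$, the expected number of walks that visit $x_i$ is at most $2L+\frac58\cdot16L=12L$. Each then fails to reach $o$ with probability at most $b(\lambda_\pm)$. So $x_i$ gains at most $\frac34(M+\Delta)\le\frac78M$. Every other node gains at most $1\le\frac78M$.

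Give the root the value $2M$, each decoy the value $M$, the hub the value $M\pm\Delta$, and every other node the value $\frac78M$. Count the root's star directly, and apply monotonicity and submodularity to the spread outside that star. This gives
$$r(S,w)\le r(\{o\},w)-2M+\sum_{v\in S}\mathrm{value}(v).$$
Equality holds if $S$ consists of the root, some decoys, and possibly the hub. Hence $\mathrm{Opt}_w$ equals $r(\{o\},w)+(K-1)M$, with an extra $\Delta$ under $w^+$. Subtracting the displayed bound proves the lemma. ∎

### A.2 Proof of Lemma 2

The observation is the list of activation times, with all times above $h$ merged into one value. Reveal these times in topological order. Only the unseeded nodes $x_i$ with $i>L$ have a conditional law that depends on $\lambda$. For such a node, put
$$q_i=\sum_t\mathbb P(J=t)\,\mathbf 1\{x_{i-t}\in S_{h-1}\}.$$
It is active by time $h$ with conditional probability $(1-\lambda)q_i$. Given that it is, the law of its activation time does not depend on $\lambda$.

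The divergence between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. So the chain rule gives
$$\mathrm{KL}(P^-_S\|P^+_S)\le\tfrac43(\lambda_+-\lambda_-)^2\,\mathbb E_{w^-}I,\qquad I=\sum_{i>L,\ x_i\notin S}\frac{q_i}{1-(1-\lambda_+)q_i}.\tag{6}$$
If $j(S)=0$, every $q_i$ vanishes, because the root reaches $x_0$ only at time $h$. So let $j=j(S)\ge1$ and $a=a_j$. We show that two events hold with high probability, and then bound $I$ on them.

**Event 1: at most $a$ chain nodes lie in $S_{h-1}$.** Let $A_\tau$ be the number of chain nodes in $S_\tau$, so $A_0\le j+1$. Summing over unseeded chain nodes $v$, put
$$Z=\sum_v\mathbf 1\{v\text{ has a parent in }S_\tau\},\qquad Z'=\sum_vw(S_\tau,v).$$
The weight sent into the chain is at most 1 from each chain node, and at most $\mathbb EJ$ from $x_0$. So $Z'\le A_\tau+\Lambda$.

Revealing parents in topological order shows that $\mathbb E\exp(Z/h-(e^{1/h}-1)Z')\le1$. With probability at least $1-e^{-\Lambda}$ we therefore have $Z\le(1+1/h)Z'+h\Lambda$, and then
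$$A_{\tau+1}\le j+1+Z\le(1+1/h)A_\tau+j+4h\Lambda.$$
Iterating gives $A_{h-1}\le(e-1)h(j+4h\Lambda)\le a$, except with probability $he^{-\Lambda}$.

**Event 2: every interval of $\ell\le a$ chain nodes inside $S_{h-1}$ has fewer than $3h\Lambda\ell^{1-2\gamma}$ unseeded nodes.** Fix an interval of length $\ell\le a$ with at least that many unseeded nodes. If $h=1$, it cannot lie in $S_0$. Otherwise, form $g\ge2\Lambda\ell^{1-2\gamma}$ disjoint groups, each made of $h$ successive unseeded nodes.

Call a group *linked* if each member after the first has the preceding member as its parent. The last member of a linked group is not in $S_{h-1}$. Different groups are linked independently. A link across a gap $t<Q$ has probability at least $\frac3{4t(t+1)}\ge(2t)^{-2}$.

The $g(h-1)$ gaps sum to at most $\ell$, so their geometric mean is at most $\ell/g$. By the AM–GM inequality, the linking probabilities of the groups sum to at least
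$$g\,\big(g/(2\ell)\big)^{2h-2}\ge\Lambda,$$
where we used $(1-2\gamma)(2h-1)=2h-2$. So the interval lies in $S_{h-1}$ with probability at most $e^{-\Lambda}$. There are at most $n^2$ intervals.

**Bounding $I$ on both events.** For each $i>L$, at most $a$ of the offsets $1,\dots,Q-1$ lead to nodes of $S_{h-1}$. Hence
$$1-q_i\ge\sum_{t=a+1}^{Q-1}\frac1{t(t+1)}=\frac1{a+1}-\frac1Q\ge\frac1{4a}.$$

Split the chain nodes in $S_{h-1}$ into maximal intervals, and consider one of length $\ell$. Suppose it contains $x_{i-1}$, with $i>L$. The node just before the interval is outside $S_{h-1}$ and is at offset at most $\ell+1<Q$ from $x_i$. So $1-q_i\ge1/(6\ell^2)$.

By Event 2, at most $4h\Lambda\ell^{1-2\gamma}$ such nodes $x_i$ are unseeded. Since $\min(\ell^2,a)\le\ell^{2\gamma}a^{1-\gamma}$, their contribution to $I$ is at most
$$4h\Lambda\ell^{1-2\gamma}\cdot6\min(\ell^2,a)\le24h\Lambda\,\ell\,a^{1-\gamma}.$$
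The lengths $\ell$ sum to at most $a$.

The remaining terms have $x_{i-1}\notin S_{h-1}$, so $q_i\le1/2$. They contribute at most $2\sum_iq_i\le2a$. In total, $I\le26h\Lambda a^{2-\gamma}$.

By (5), we always have $I\le n^3$. The probability that either event fails is at most $(h+n^2)n^{-6}$. So $\mathbb EI\le27h\Lambda a^{2-\gamma}$. Substituting this, $a\le10h^2\Lambda j$ and (5) into (6) proves the lemma. ∎

### A.3 Proof of Theorem 1

For small $c$, the hypothesis gives $Q\le L$. The graph has $O(nQ)$ edges. Let $\mathbb P^\pm$ be the laws of the whole interaction, $R^\pm$ the two regrets, and $R$ the larger regret.

Use the chain rule over rounds, Lemma 2 with $j^{2-\gamma}\le jK^{1-\gamma}$, and the bound $\mathbb E^-\sum_tj(S^{(t)})\le8R/M$ from Lemma 1. This gives
$$\mathrm{KL}(\mathbb P^-\|\mathbb P^+)\le\frac{R\Delta^2}\Psi,\qquad\Psi=\frac{ML^4}{28800\,(h\Lambda)^5K^{1-\gamma}}.$$

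Let $\mathcal E$ be the event that the hub is seeded in at least $T/2$ rounds. By Lemma 1 and Lemma 7,
$$2R\ge R^-+R^+\ge\frac{\Delta T}2\big(\mathbb P^-(\mathcal E)+\mathbb P^+(\mathcal E^c)\big)\ge\frac{\Delta T}4\,e^{-R\Delta^2/\Psi}.\tag{7}$$

Take $\Delta=(\Psi/T)^{1/3}$. This is at most $M/8$, because $M\ge L/(2K)$ and $T\ge n^2K^{3/2}$. Either $R\ge\Psi/\Delta^2$, or (7) gives $R\ge\Delta T/(8e)$. In both cases $R\ge\Psi^{1/3}T^{2/3}/(8e)$. Finally, $\Psi=\Omega\big(n^5K^{\gamma-2}(h\ln n)^{-5}\big)$. ∎

## B Analysis of LT-HoleETC

By (4), we have $k\ge n^6$ and $n^5/k\le T^{-1/10}$. We may assume that $T$ exceeds a large absolute constant, since otherwise the bounds are trivial. Any quantity of order $\tilde O(n^5/k)$ is then as small as we need.

Put $\zeta_{uv}=\tilde w(u,v)-w(u,v)$ and $\zeta_v=\sum_u\zeta_{uv}$. The first-step indicators that define $\tilde w$ are mutually independent. By Lemma 6 and the Cauchy–Schwarz inequality, w.h.p.
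$$\max_v\sum_u|\zeta_{uv}|\le\eta,\qquad\text{for some }\eta=\tilde O(\sqrt{n/k}).\tag{8}$$

### B.1 Proof of Lemma 3

**Linearization.** Enlarge $\eta$ so that also $\max_v|\xi_v|\le\eta$ w.h.p. By (2),
$$\hat w(u,v)-w(u,v)=\zeta_{uv}+w(u,v)(\xi_v-\zeta_v)+\zeta_{uv}(\xi_v-\zeta_v).$$
So $\|\hat w_v-w_v\|_1\le5\eta$. By Lemma 8, every spread is estimated within $10n^2\eta\le1/2$. Hence $\hat S\in\mathcal S$, and its gap is at most $2\max_{S\in\mathcal S}|r(S,\hat w)-r(S,w)|$.

Fix $S\in\mathcal S$ and write $r=r(S,w)$. Let $r_{v\to u}$ be the spread when $v$ is forced to pick the parent $u$, and $r_{v\to\bot}$ the spread when it is forced to pick none. The polynomial (1) is affine in $w_v$, so
$$\frac{\partial r}{\partial w(u,v)}=r_{v\to u}-r_{v\to\bot}\in[0,n],\qquad\sum_uw(u,v)\frac{\partial r}{\partial w(u,v)}=r-r_{v\to\bot}=g_v-\mu_v.$$
The last equality holds because both sides count the walks that visit $v$ before $S$ and later meet $S$. Lemma 8 now gives
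$$r(S,\hat w)-r=\sum_{u,v}(r_{v\to u}-r)\,\zeta_{uv}+\sum_v(g_v-\mu_v)\,\xi_v+O(n^3\eta^2).\tag{9}$$
The remainder is $\tilde O(n^4/k)=\tilde O(n/\sqrt k)$. It remains to bound the first sum.

**Marginal gains.** We claim that
$$\mu_v(S)\le2n/K\qquad\text{for all }S\in\mathcal S\text{ and }v\in V.\tag{10}$$
This is immediate if $|S|<K$. Otherwise, by submodularity, removing some seed loses at most $n/K$. Adding $v$ in its place then gains at least $\mu_v$. So $\mathrm{Opt}_w\ge r-n/K+\mu_v$, which proves (10).

**Variance.** Let $\omega$ range over the initial segments of walks, from all starting nodes, that avoid $S$. Let $P(\omega)$ be the probability of the segment. Let $\beta(\omega)$ be $1/K$ plus the conditional probability that the walk never meets $S$. Let $\beta(\omega u)$ be the same quantity given that the next parent is $u$. Then
$$r-r_{v\to u}=\sum_{\omega\text{ ends at }v}P(\omega)\big(\beta(\omega u)-\beta(\omega)\big),\qquad\sum_{\omega\text{ ends at }v}P(\omega)\beta(\omega)=\mu_v+\frac{g_v}K\le\frac{3n}K.$$
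Along the walk from any $z$, including its final step, the values $\beta_0,\beta_1,\dots$ form a martingale in $[1/K,1+1/K]$. The Cauchy–Schwarz inequality gives
$$\sum_{u,v}w(u,v)(r_{v\to u}-r)^2\le\frac{3n}K\sum_z\mathbb E\sum_i\frac{(\beta_{i+1}-\beta_i)^2}{\beta_i}.$$

Let $\psi(t)=t-1-\ln t$. Since $\psi(t)\ge(t-1)^2/(2\max(1,t))$, we have $(y-x)^2/x\le4\psi(y/x)$ for $x,y\in(0,2]$. In $\sum_i\psi(\beta_{i+1}/\beta_i)$, the terms $\beta_{i+1}/\beta_i-1$ have mean zero, and the logarithms telescope to at most $\ln(K+1)$. Therefore
$$\sum_{u,v}w(u,v)(r_{v\to u}-r)^2\le12n^2\ln(K+1)/K.$$

The first sum in (9) is thus a sum of independent centered terms, each at most $n/k$ in absolute value, with total variance $\tilde O(n^2/(Kk))$. There are at most $(n+1)^K$ sets in $\mathcal S$. By Lemma 6 with $y=\tilde O(K)$, the sum is $\tilde O(n/\sqrt k)$ for all of them, w.h.p. ∎

### B.2 Proof of Lemma 4

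Write $B=B_v$, $\epsilon=\epsilon_v$ and $s=s_v$. For every $u$ in the class of $v$ and every real $j>0$, the definition of $s$ gives $t_u(j)\le s(2/j+\epsilon)$. Since $1/K\le\epsilon$, the true weights have two properties for such $u$:

(i) $u$ has no parent in its own block with probability at most $2\epsilon$.

(ii) The in-neighbors of $u$ of the same type outside $N_u(j)$ have total weight at most $2s(1/j+\epsilon)$.

If a hole $u$ has a hole as its parent, that parent is marked, has the same type, and lies outside $N_u(sd)$. Marks are independent of each other and of the parents. So by (ii), the first $i+1$ nodes of a given walk are all holes with probability at most $\rho\kappa^i$, where
$$\kappa=\rho\cdot2s\Big(\frac1{sd}+\epsilon\Big)\le\frac12\max(d^{-2},\epsilon).$$

Suppose $u\in B\setminus S_{h-1}$. Then either the first $h$ nodes of its walk are holes, or the walk passes only through holes until one of them has no parent in $B$. Using (i) and $d^{2h-1}=\sqrt K$, we get
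$$\mathbb P(u\notin S_{h-1})\le\rho\,(\kappa^{h-1}+4\epsilon)\le\frac{K^{-1/2}+5\epsilon}{8s}\le\theta,\qquad\text{where }\theta=\frac{\sqrt\epsilon}s.$$

Put $N=N_v(1/(8\theta))$, and consider three bad events.

- Some node of $N_v(sd)$ is marked. This has probability at most $1/8$.
- Some node of $N\cap B$ is outside $S_{h-1}$. This has probability at most $1/8$.
- The nodes of $B\setminus(N\cup S_{h-1})$ send weight more than $72\epsilon$ to $v$. These nodes are holes, so by (ii) the mean of this weight is at most $\theta\cdot2s(8\theta+\epsilon)\le18\epsilon$. The event has probability at most $1/4$.

All three events depend only on nodes before $v$, so they are independent of the mark of $v$. With probability at least $\rho/2$, node $v$ is marked and none of them occurs. Then $v$ is a hole and $\bar w(B\setminus S_{h-1},v)\le73\epsilon$. ∎

### B.3 Proof of Lemma 5

Write $p=\bar p_z$ and $f(v)=r(\{v\},\bar w)\in[1,n]$. The walk from $z$ steps from $v$ to $u$ with probability $F(u,v)=p(v)\bar w(u,v)$. It leaves or stops in each block at most once, so
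$$\sum_vp(v)\epsilon_v\le2\big(n/K+\lceil n/q\rceil\big)\le8n/K.\tag{11}$$

Call an edge $u\to v$ *steep* if $u$ and $v$ have the same type and $p(u)<p(v)/4$. We first show that
$$\sum_{\text{steep}}F(u,v)\le12\ln n.\tag{12}$$
Put $H=p/f$, and sum over the edges with $F>0$. In a DAG, $f(u)=1+\sum_vf(v)\bar w(u,v)$. Hence
$$\sum F(u,v)\frac{H(u)}{H(v)}=\sum f(v)\bar w(u,v)H(u)\le\sum_{u\ne z}p(u)=\sum F(u,v).$$
Let $Z$ be the last node of the walk. With $\psi(t)=t-1-\ln t\ge0$, it follows that
$$\sum F(u,v)\,\psi\Big(\frac{H(u)}{H(v)}\Big)\le\mathbb E\ln\frac{H(z)}{H(Z)}\le\ln\mathbb E\frac n{p(Z)}\le2\ln n.$$
On a steep edge, $f(u)>f(v)/2$, so $H(u)/H(v)<1/2$ and $\psi>1/6$. This proves (12).

Now fix a power of two $j$ and a node $v$ with $j\epsilon_v\le1$. Among the in-neighbors of the same type whose edges are not steep, set aside the $j$ closest to $v$ in the order, or all of them if there are fewer. Any further such in-neighbor $u$ has those $j$ nodes between itself and $v$. Therefore
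$$\sum_{u\le y<v}\epsilon_yp(y)\ge j\epsilon_v\,p(v)/4.$$
The weight $t_v(j)$ is at most the same-type weight not set aside. Using $j\epsilon_vp(v)\le1$ for the steep edges, we obtain
$$p(v)^2\epsilon_v\,j\,t_v(j)\le\sum_{u:\ u\to v\text{ steep}}F(u,v)+4\sum_uF(u,v)\sum_{u\le y<v}\epsilon_yp(y).$$

The walk crosses each position at most once, so $\sum_{u\le y<v}F(u,v)\le1$ for each fixed $y$. By (11) and (12), the right side summed over $v$ is at most $12\ln n+32n/K$.

Finally, $s_v\le1+2\sum_jj\,t_v(j)$, where $j$ runs over the powers of two up to $1/\epsilon_v\le K$. Summing over $j$ and using (11) once more proves the lemma. ∎

### B.4 Proof of Theorem 2

Condition on a first phase that satisfies (8). Then $\|\bar w_v-w_v\|_1\le2\eta\le1/K$. By Lemma 4 and a Chernoff bound, w.h.p. every $v$ has at least
$$\frac{qk}{32s_vd}\ge\frac k{64d}$$
clean rounds. In the analysis, replace $\xi_v$ by 0 if $v$ has fewer. W.h.p. this changes nothing.

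**Unbiasedness.** Condition also on all marks, which fixes the seed sets in steps 2 and 3. Reveal the parents node by node in topological order, and round by round for each node. When $v$ is reached, its clean rounds and the numbers $\alpha_{uv}$ are already determined. The indicators for $v$ that enter (3) are then independent Bernoulli variables.

No node before $B_v$ is active in a clean round for $v$. So $Y_v$ has conditional mean $\sum_{u\in B_v}(1-\alpha_{uv})w(u,v)$. The second term of (3) has mean $w(V\setminus B_v,v)$.

The $q$ lines through an in-neighbor $u\in B_v$ avoid the rest of $B_v$. They cover each node of the plane outside $B_v$ exactly once. So the bracket in (3) has mean $q\,w(u,v)$. Adding the three terms shows that $\xi_v$ has conditional mean zero.

**Variance.** Write $\epsilon=\epsilon_v$. We have $1-w(B_v,v)\le2\epsilon$. In a clean round $w(B_v\setminus S_{h-1},v)\le74\epsilon$, and so $\sum_u\alpha_{uv}w(u,v)\le74\epsilon$. The three kinds of rounds contribute to the conditional variance as follows.

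- In a clean round, $v\notin S_h$ has probability at most $76\epsilon$. These rounds contribute at most $76\epsilon\cdot32s_vd/(qk)$.
- Each $Y_v(B)$ has total coefficient in $[0,1]$. The blocks contribute at most $2\epsilon/(qk)$.
- Each line in the plane of $v$ meets $B_v$ once. The lines contribute at most $\sum_u\alpha_{uv}^2\,(q\,w(u,v)+2\epsilon)/(q^2k)\le76\epsilon/(qk)$.

So $\xi_v$ is a sum of martingale differences, each at most $64d/k$ in absolute value. Their total conditional variance is at most
$$\sigma_v^2=O\Big(\frac{\epsilon_vs_vd}{Kk}\Big)=O\Big(\frac d{Kk}\Big).$$
By Lemma 6, the hypothesis of Lemma 3 holds. Recall that $\Gamma=nd/K^2\ge1$.

**The sum with $\mu_v$.** By (10), every $S\in\mathcal S$ satisfies
$$\sum_v\mu_v^2\sigma_v^2=O\Big(\frac{n^3d}{K^3k}\Big)=O\Big(\frac{n^2\Gamma}{Kk}\Big).$$
By Lemma 6 with $y=\tilde O(K)$, w.h.p. $|\sum_v\mu_v\xi_v|=\tilde O(n\sqrt{\Gamma/k})$ for all $S\in\mathcal S$.

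**The sum with $g_v$.** Let $\nu_u$ be the expected number of walks whose first node in $S$ is $u$, so that $\sum_u\nu_u\le n$. Walks in a DAG are Markov chains, so
$$g_v(S)=\sum_zp_z(v)-\sum_{u\in S}\nu_u\,p_u(v).$$
Thus $|\sum_vg_v(S)\xi_v|\le2n\max_z|\sum_vp_z(v)\xi_v|$ for every $S$.

Lemma 8 gives $|p_z(v)-\bar p_z(v)|\le4n\eta$. By Lemma 5 and $\epsilon_vs_v\le1$,
$$\sum_vp_z(v)^2\sigma_v^2=\frac d{Kk}\,\tilde O\Big(\frac nK+n^3\eta^2\Big)=\tilde O(\Gamma/k).$$
Lemma 6 and a union bound over $z$ show that this sum is also $\tilde O(n\sqrt{\Gamma/k})$ for all $S$, w.h.p.

**The regret.** Since $q^2\le n$, there are at most $2n$ lines and $2n/q$ blocks. Exploration therefore takes $O(nk\log^3n)$ rounds, each costing at most $n$. The failure events cost $O(n)$ in total. By Lemma 3 and (4),
$$R(T)=\tilde O\big(n^2k+Tn\sqrt{\Gamma/k}\big)=\tilde O\big(n^{4/3}\Gamma^{1/3}T^{2/3}\big).\tag{13}$$
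Substituting $\Gamma=n/K^{2-\gamma}$ finishes the proof. ∎

## C Analysis and Discussions of OIM-ETC

### C.1 Proof of Theorem 3

(a) Here $\xi_v=\zeta_v$. These variables are independent and centered, with variance at most $1/k$. By (8), Lemma 3 applies.

For every $S$, the quantity $\sum_vg_v(S)\xi_v$ is a sum, over the $n$ starting nodes, of an expected partial sum of $\xi$ along an independent walk. A fixed walk has at most $D+1$ distinct nodes. By Doob's $L^2$ inequality, its largest absolute partial sum has mean at most $2\sqrt{(D+1)/k}$. So
$$\mathbb E\max_S\Big|\sum_vg_v(S)\xi_v\Big|\le2n\sqrt{(D+1)/k}.$$

For $S\in\mathcal S$, (10) and $\mu_v\le g_v$ give $\sum_v\mu_v^2\le2n^2(D+1)/K$. By Lemma 6 with $y=\tilde O(K)$, the other maximum in Lemma 3 is $\tilde O(n\sqrt{(D+1)/k})$ w.h.p. Thus (13) holds with $\Gamma=D+1$.

(b) All actions of OIM-ETC are determined by its exploration data and its internal randomness. So in (7) we may take $\mathbb P^\pm$ to be the laws of these alone.

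Each exploration round has at most one probe. By Lemma 1, it costs at least $M(K-1)\ge L/4$. By Lemma 2, inequality (7) then holds with $\Psi=L^5/(14400\Lambda^5)$. The choice $\Delta=(\Psi/T)^{1/3}$ is at most $M/8$ when $T\ge n^2K^3$. As before, $R\ge\Psi^{1/3}T^{2/3}/(8e)$. ∎

### C.2 Discussions

**The gap-dependent bound.** Li et al. also bound the regret of OIM-ETC by a multiple of $\ln T/\Delta_{\min}^2$, where $\Delta_{\min}$ is the smallest gap of a suboptimal seed set. The square cannot be removed. By the proof of Lemma 1, our two instances have $\Delta_{\min}=\Delta$. For fixed $\Delta$, (7) gives $\liminf_TR/\ln T\ge\Psi/\Delta^2$ for every algorithm with $h$-step feedback.

**Comparison with IC.** The bound of [1] is the same for IC and LT, but the true rates differ. Under IC, shuffle the $k$ observations of each edge independently to form $k$ live-edge graphs. These graphs are independent with the true law. Given the data, each has the IC law with weights $\tilde w$.

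Hence $r(S,\tilde w)$ is a conditional expectation of an average of $k$ independent spreads in $[0,n]$. By Jensen's inequality and Hoeffding's lemma, its error is sub-Gaussian with variance proxy $n^2/(4k)$. The expected largest error over all seed sets is then $O(n\sqrt{K\ln n/k})$. Optimizing $k$ gives regret $O(n^{4/3}(K\ln n)^{1/3}T^{2/3})$. For fixed $K\ge2$ and $h$, Theorem 1 thus shows that LT is harder than IC by a factor of at least $n^{1/3}$, up to logarithms.

## D Technical Lemmas

**Lemma 6** (Freedman [14]). Let $X_1,\dots,X_N$ be martingale differences with $|X_i|\le b$, whose conditional variances sum to at most $\sigma^2$ almost surely. For $y>0$, we have $|\sum_iX_i|\le\sqrt{2\sigma^2y}+by$ with probability at least $1-2e^{-y}$.

**Lemma 7** (Bretagnolle–Huber; see [13, Theorem 14.2]). For probability measures $P,P'$ and any event $\mathcal E$, we have $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.

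**Lemma 8.** Let $w$ be valid, and let $\|\delta_v\|_1\le\eta\le1/n$ for all $v$. For every $z$ and $S$, the difference $r_z(S,w+\delta)-r_z(S,w)$ is at most $2n\eta$ in absolute value. It is within $(n\eta)^2$ of its linear part in $\delta$.

*Proof.* Expand (1), and consider the terms of degree $i\ge1$ in $\delta$. There are at most $\binom ni$ choices for the steps that use $\delta$. Fix one choice and take absolute values.

The steps after the last chosen step sum to at most 1, since their sum is bounded by a probability of meeting $S$ under $w$. Sum out the earlier steps from last to first. Each chosen step gives a factor at most $\eta$, and each other step gives a factor at most 1.

The terms of degree $i$ therefore total at most $(n\eta)^i/i!$. Summing over $i\ge1$ and over $i\ge2$ gives the two claims. ∎
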